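# A Short Proof of the Convergence of Partial Sample Average Approximation for Chance Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Cheng, Gicquel and Lisser for partial sample average approximation (PSAA). The sampled and unsampled parts of the random vector are independent, and the constraint function is Carathéodory. The theorem states that the approximate violation probabilities epi-converge almost surely. If the decision set is compact, the objective is continuous, and some optimal solution is a limit of strictly feasible points, then the optimal values converge and the optimal solutions approach the true solution set. The existing proof relies on a law of large numbers for random lower semicontinuous functions. Ours derives all the conclusions from one two-sided bound, which needs only the ordinary strong law for variables in $[0,1]$.

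## 1 Introduction

This note concerns the chance constrained problem

$$
(CCP)\qquad \min\ f(x)\quad \text{s.t.}\quad p_0(x):=\mathbb P\{G(x,\xi)\ge 0\}\ge 1-\eta,\quad x\in X. \tag{1}
$$

Here $X\subset\mathbb R^n$, $f:\mathbb R^n\to\mathbb R$, $\eta\in(0,1]$, and $\xi$ is a random vector in $\mathbb R^d$. Joint constraints $g_j(x,\xi)\ge0$, $j=1,\dots,m$, are covered by taking $G=\min_j g_j$. No convexity is assumed.

Since $p_0$ is rarely available in closed form, it is often estimated by sampling. Luedtke and Ahmed [5] studied the sample average approximation (SAA) of (1), and Pagnoncelli et al. [8] proved its almost sure convergence. Cheng, Gicquel and Lisser [2] introduced PSAA, which samples one part of $\xi$ and integrates exactly over an independent second part. Their main theoretical result [2, Lemma 2] is that PSAA converges in the same sense as SAA. Their results on convexity and on linear reformulations are separate from it, and we do not revisit them.

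We reprove this convergence result under its original assumptions. The simplification comes from changing the order of two operations. The existing route first converts $G$ into a probability, which is only semicontinuous in $x$, and then optimizes that probability over small balls. We first maximize the continuous function $G$ over a ball, and only then take a probability. Each ball thus gives a single event, and the probability of a single event is estimated by the ordinary strong law.

One point of the original statement needs correcting. The proof in [2] shows that $1-p_N$ epi-converges to $1-p_0$, where $p_N$ is the PSAA estimate of $p_0$. The statement records this as epi-convergence of $p_N$ to $p_0$, which is false if read literally. We prove the former assertion in full. We also give a counterexample to the latter, and show that it does hold if $\mathbb P\{G(x,\xi)=0\}=0$ for every $x$.

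Section 2 reviews the existing proofs and Section 3 defines PSAA. Section 4 contains the new proof, Section 5 treats bilinear constraints, and Section 6 concludes.

## 2 SAA method and existing convergence proofs

Both SAA and PSAA estimate the violation probability $1-p_0(x)$ by an average of independent copies of a random function $\psi(x,\cdot)$. For SAA, $\psi$ is the indicator of a violation. For PSAA, it is the conditional probability of a violation given the sampled variables. The proof in [2], which follows [8, Proposition 2.2], has three stages.

1. Semicontinuity is established using the theory of random lower semicontinuous (lsc) functions [9] and Fatou's lemma.
2. The epigraphical law of large numbers of Artstein and Wets [1], in the form of [11, Theorem 7.51], is applied to $\psi$.
3. A compactness argument gives the convergence of optimal values and solutions.

Most of the work lies in the theorem quoted at the second stage. Hess [3] proved such a law by Lipschitz regularization, and Korf and Wets [4] by reduction to infima over countably many balls. The shortest proof we know is that of Royset and Wets [10, Proposition 7.1]. It selects a countable dense subset of the epigraph of the limit function and builds a countable family of balls from it. It then applies a scalar strong law to the infima of $\psi$ over these balls. Together with stages 1 and 3, this is the closest earlier proof to ours.

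We keep several ideas from this literature. Bounding a random function by its supremum over a shrinking ball goes back to Wald [12]. The use of countably many balls is as in [4, 10], and our final cluster point argument is a condensed form of the one in [8]. For compact $K$, the probability $P_0(A_K)$ used below is the classical hitting probability [6] of the random closed set $\{x:G(x,\xi)\ge0\}$. No theorem from these works is needed.

## 3 Partial Sample Average Approximation

As in [2], the following assumption is in force throughout.

**Assumption 1.** *The vector $\xi=(\xi_1,\xi_2)$ has independent parts $\xi_1$ and $\xi_2$.*

Let $\hat\xi_1^1,\hat\xi_1^2,\dots$ be independent copies of $\xi_1$. Write $P_0$ for the law of $\xi$ and $Q$ for the law of $\xi_2$. Each sample path defines probability measures

$$
P_N(A):=\frac1N\sum_{t=1}^N Q\{v:(\hat\xi_1^t,v)\in A\},\qquad N\ge1,
$$

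on the Borel sets of $\mathbb R^d$. The summands are independent and identically distributed, and they lie in $[0,1]$. Their mean is $P_0(A)$ by Assumption 1 and Fubini's theorem. The ordinary strong law of large numbers therefore gives

$$
P_N(A)\to P_0(A)\quad\text{with probability one (w.p.1), for each fixed Borel set }A. \tag{2}
$$

**Definition 1 (PSAA [2])** Let $p_N(x):=P_N\{\xi:G(x,\xi)\ge0\}$. The partial sample average approximation of (1) is

$$
(PSAA)\qquad \min\ f(x)\quad\text{s.t.}\quad p_N(x)\ge1-\eta,\quad x\in X. \tag{3}
$$

We write $f^*$ and $S$ for the optimal value and solution set of (1), and $f_N^*$ and $S_N$ for those of (3). The deviation of $S_N$ from $S$ is $\mathbf D(S_N,S):=\sup_{x\in S_N}\operatorname{dist}(x,S)$.

## 4 Theoretical results

### 4.1 A two-sided bound

**Definition 2** $G$ is a *Carathéodory function* if $G(x,\cdot)$ is measurable for every $x$ and $G(\cdot,\xi)$ is continuous for almost every $\xi$.

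For such a function we may assume continuity for every $\xi\in\mathbb R^d$. Indeed, let $Z$ be a Borel null set outside which $G(\cdot,\xi)$ is defined and continuous. Since $\mathbb E P_N(Z)=P_0(Z)=0$, resetting $G$ to zero on $Z$ changes neither $p_0$ nor, w.p.1, any $p_N$. (If measurability refers to the completion of $P_0$, enlarge $Z$ so that $G(x,\cdot)$ is Borel off $Z$ for all rational $x$, and hence for all $x$ by continuity.)

For a nonempty set $K\subset\mathbb R^n$, define the event

$$
A_K:=\Big\{\xi:\ \sup_{y\in K}G(y,\xi)\ge0\Big\}.
$$

It is Borel, because the supremum may be taken over a countable dense subset of $K$. For every $N\ge0$ and $y\in K$,

$$
p_N(y)=P_N(A_{\{y\}})\le P_N(A_K). \tag{4}
$$

Below, $B$ always denotes an open ball with rational center and rational radius.

**Lemma 1** *Let $G$ be a Carathéodory function. For every $N\ge0$, the function $p_N$ is upper semicontinuous and*

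$$
p_N(x)=\inf_{B\ni x}P_N(A_B)\qquad\text{for all }x. \tag{5}
$$

*Moreover, for each fixed nonempty $K\subset\mathbb R^n$, w.p.1,*

$$
\sup_K p_0\ \le\ \liminf_{N\to\infty}\ \sup_K p_N\ \le\ \limsup_{N\to\infty}\ \sup_K p_N\ \le\ P_0(A_K). \tag{6}
$$

*Proof.* Take balls $B_1\supset B_2\supset\cdots$ containing $x$, with radii tending to zero. By continuity, $\sup_{B_k}G(\cdot,\xi)$ decreases to $G(x,\xi)$. Hence the events $A_{B_k}$ decrease to $A_{\{x\}}$, and $P_N(A_{B_k})\to p_N(x)$. With (4), this proves (5). If $p_N(x)<c$, then (5) and (4) give $p_N<c$ on a ball containing $x$, which is upper semicontinuity.

For (6), fix points $y_k\in K$ with $p_0(y_k)\to\sup_Kp_0$. By (4),

$$
P_N(A_{\{y_k\}})\le\sup_Kp_N\le P_N(A_K).
$$

Let $N\to\infty$, using (2) for these countably many events, and then let $k\to\infty$. $\square$

### 4.2 Convergence of PSAA

**Definition 3** Functions $h_N$ *epi-converge* to $h$ if, at every $x$, we have $\liminf h_N(x_N)\ge h(x)$ for all sequences $x_N\to x$, and $\limsup h_N(x_N)\le h(x)$ for at least one such sequence.

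**Theorem 1** *Let Assumption 1 hold and let $G$ be a Carathéodory function.*

*(i) W.p.1, $1-p_N$ epi-converges to $1-p_0$ on $\mathbb R^n$.*

*(ii) Suppose also that $X$ is compact, that $f$ is continuous, and that*

> *(a) some optimal solution of (1) is a limit of points $x\in X$ with $p_0(x)>1-\eta$.*

*Then, w.p.1, $S_N$ is nonempty for all large $N$, $f_N^*\to f^*$, and $\mathbf D(S_N,S)\to0$.*

*Proof.* W.p.1, (6) holds simultaneously for all balls $B$ and all nonempty sets $L_r:=\{x\in X:f(x)<r\}$ with $r$ rational, since these sets form a countable family. Fix such a sample path. The rest of the argument is deterministic.

(i) Let $x_N\to x$, possibly along a subsequence of indices. Every $B\ni x$ eventually contains these points. The upper bound in (6), followed by (5), gives along the same indices

$$
\limsup p_N(x_N)\le\inf_{B\ni x}P_0(A_B)=p_0(x). \tag{7}
$$

The lower bound in (6) gives $\liminf_N\sup_Bp_N\ge p_0(x)$ for arbitrarily small balls $B\ni x$. Hence

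$$
\inf_y\ \max\{\|y-x\|,\ p_0(x)-p_N(y)\}\to0 .
$$

Points $y_N$ attaining this infimum to within $1/N$ satisfy $y_N\to x$ and $\liminf p_N(y_N)\ge p_0(x)$. Together with (7), this proves (i).

(ii) Let $r>f^*$ be rational. By (a) and the continuity of $f$, we have $\sup_{L_r}p_0>1-\eta$. By (6), $L_r$ contains a feasible point of (3) for all large $N$. Thus $\limsup f_N^*\le f^*$.

The feasible set of (3) is compact because $p_N$ is upper semicontinuous. So $S_N$ is nonempty and compact for large $N$, and we may choose $x_N\in S_N$ farthest from $S$. Any cluster point $x$ of $(x_N)$ lies in $X$, satisfies $f(x)\le\limsup f_N^*\le f^*$, and has $p_0(x)\ge1-\eta$ by (7). Therefore every cluster point belongs to $S$. Since $X$ is compact and both $f$ and $\operatorname{dist}(\cdot,S)$ are continuous,

$$
f_N^*=f(x_N)\to f^*,\qquad \mathbf D(S_N,S)=\operatorname{dist}(x_N,S)\to0.\qquad\square
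$$

**Example**

Part (i) cannot be stated with $p_N$ and $p_0$ in place of $1-p_N$ and $1-p_0$. Take $n=1$, $G(x,\xi)=x$, $f(x)=x$, $X=[-1,1]$ and $\eta=1/2$. All the assumptions of Theorem 1 hold, and $p_N=p_0$ is the indicator of $[0,\infty)$. Since $p_N(-1/N)=0<1=p_0(0)$, the functions $p_N$ do not epi-converge to $p_0$.

The obstruction in this example is that $G(0,\xi)=0$ with positive probability. When this is excluded, both forms hold.

**Corollary 1** *Under the assumptions of Theorem 1(i), suppose that $\mathbb P\{G(x,\xi)=0\}=0$ for every $x$. Then, w.p.1, $p_N(x_N)\to p_0(x)$ for every $x$ and every sequence $x_N\to x$. In particular, $p_N$ epi-converges to $p_0$ w.p.1.*

*Proof.* Put $q_N(x):=P_N\{\xi:G(x,\xi)\le0\}$ for $N\ge0$. Then $p_N\ge1-q_N$ and $p_0=1-q_0$. Theorem 1(i) applied to $-G$ gives $\liminf p_N(x_N)\ge p_0(x)$. Applied to $G$, it gives $\limsup p_N(x_N)\le p_0(x)$. $\square$

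### 4.3 New proof vs existing proofs

Table 1 compares the proof above with that of [2], with the quoted law of large numbers proved as in [10].

**Table 1** Ingredients of the two proofs

| Task | Existing route | This note |
|---|---|---|
| Semicontinuity of $p_N$ | Random lsc functions and Fatou's lemma | By-product of (5) |
| Object attached to a ball | Infimum of the semicontinuous integrand $\psi$ | One event $A_B$ |
| Its measurability | Theory of random lsc functions | Countable supremum of values of $G$ |
| Second condition of epi-convergence | Dense subset of the limit epigraph, with balls adapted to it | Lower bound in (6), with rational balls |
| Eventual feasibility | Separate pointwise strong law | The same lower bound |

The change in the second row removes the need for the general theory. For instance, $G(x,\xi)=-|x-\xi_1|$ gives $\psi(x,\xi_1)=\mathbb I(x\ne\xi_1)$. The infimum of this $\psi$ over a ball cannot be computed from rational points, whereas the supremum of $G$ can. The laws in [1, 3, 4, 10] apply to general lsc integrands, and we do not reprove them in that generality.

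After the reduction to everywhere continuous $G(\cdot,\xi)$, the sampling scheme enters only through (2). For such $G$, Theorem 1 therefore holds for any random probability measures $P_N$ satisfying (2). These include the empirical measures used by SAA. Melnikov and Milz [7] use a similar passage from pointwise strong laws to epi-convergence for risk functionals.

## 5 Bilinear chance constraints

The main application in [2] is the constraint

$$
\mathbb P\{M(x)\xi_1\ge\xi_2\mathbf e_m\}\ge1-\eta,
$$

where the matrix $M(x)$ is affine in $x$, $\xi_2$ is a scalar independent of $\xi_1$, and $\mathbf e_m$ is the vector of ones. The function

$$
G(x,\xi)=\min_{1\le j\le m}(M(x)\xi_1)_j-\xi_2
$$

is continuous. Hence Theorem 1(i) applies for all distributions of $\xi_1$ and $\xi_2$, and part (ii) applies under its additional assumptions.

Suppose further that $\xi_2$ has no atoms, as in the uniform case studied in [2]. Conditioning on $\xi_1$ gives $\mathbb P\{G(x,\xi)=0\}=0$ for every $x$. By Corollary 1, the epi-convergence statement of [2] then holds exactly as printed.

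## 6 Conclusions

We have proved the convergence theorem for PSAA under the assumptions of Cheng, Gicquel and Lisser, with epi-convergence stated for the violation probabilities. Maximizing the constraint function before taking probabilities reduces the probabilistic work to the ordinary strong law for countably many events. The resulting bound (6), applied to balls and to level sets of the objective, gives the epi-convergence and the convergence of optimal values and solutions.
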